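# A short proof of the convergence rates of penalized splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao [16] bounded the $L_2$ risk of a general penalized spline estimator and deduced the two-scenario asymptotics of $O$-splines, $P$-splines and $T$-splines. This paper gives a short, self-contained proof of that theorem and of its application to the three estimators. As in [16], the knots are equally spaced, the design is well spread, and the regression function has $p$ continuous derivatives, with $p$ between the orders of the penalty and of the splines. The proof works with B-spline coefficients throughout. The bias is read off the normal equations, and one elementary inequality for finite differences replaces the spectral analysis of the three penalties. For i.i.d. errors with enough moments relative to the number of knots, the same inequality leads to a short proof of the $L_\infty$ rate in [16].

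**MSC 2010 subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Finite differences, $L_2$ convergence, $L_\infty$ convergence, nonparametric regression, penalized splines.

## 1. Introduction

A penalized spline is a least squares fit from a spline space, regularized by a quadratic penalty. Three penalties are in common use: an integrated squared derivative ($O$-splines [13]), squared differences of B-spline coefficients ($P$-splines [6]), and squared coefficients of truncated powers ($T$-splines [14]). The paper [2] found that $O$-splines converge like regression splines or like smoothing splines, according to the balance between the number of knots and the smoothing parameter.

The main theorem of [16], its Theorem 5.1, extends this result to a class of penalties containing all three. Its proof uses an asymptotic expansion of the spline approximation error [1], moment estimates for that error, and bounds on the B-spline Gram matrix and its inverse [18]. Applying it to the three estimators requires two-sided eigenvalue bounds for each penalty, with corrections at the boundary.

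Later works replace the matrix calculations by functional analysis; see Table 1. The paper [7] treats concave likelihoods through the eigenvalues of the continuous derivative penalty. The works closest to ours are [9, 10, 11], on robust estimation. Let $m$ and $q$ denote the orders of the splines and of the penalty. For $q<m$, Proposition 1 of [11] shows that the difference and derivative penalties are equivalent, and Proposition 1 of [10] bounds a spline pointwise by its penalized norm, building on a Sobolev inequality in [5]. The paper [9] compares the estimator with a spline approximant in that norm and notes that the argument simplifies for squared loss. We borrow these three ideas. The cited propositions do not cover $q=m$, which is the case of $T$-splines, and the resulting rates hold in probability under further growth conditions.

**Table 1.** *Proofs of $L_2$ rates for penalized splines.*

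| Work | Penalties | Type of bound | Main tool |
|---|---|---|---|
| [2] | $O$ | risk | eigenvalues |
| [16] | general, $O$, $P$, $T$ | risk | eigenvalues of each penalty |
| [7] | $O$ | in probability, larger shrinkage term | convexity, eigenvalues |
| [9, 10, 11] | $O$ or $P$ | in probability | localization, function space norms |
| This paper | general, $O$, $P$, $T$ | risk | Lemma 4.1 |

Our simplification comes from never taking the analysis out of coefficient space. It rests on three observations.

- $O$-splines and $T$-splines do not depend on the basis. In the basis with equally spaced boundary knots, all three penalties are equivalent to one sum of squared differences, with no boundary correction.
- A spline whose coefficients are a fixed moving average of function values can approximate to full order. Differences commute with moving averages, so its penalty is bounded without any approximation theory for derivatives.
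- Averaging a $q$th difference over its step size bounds each coefficient by the penalized norm. This controls the variance for all $q\le m$ and up to the boundary.

Section 2 defines the estimators. Sections 3 and 4 state what is needed about splines and penalties. Section 5 gives the main theorem, and Section 6 recovers the $L_\infty$ rate of [16]. Proofs are in Section 7. Those for the main theorem occupy Sections 7.1–7.3 and take from the literature only the basic properties of B-splines listed in Section 2. The local expansions in Section 7 of [16] are not considered.

For vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the usual norms. For matrices, $\|\cdot\|_2$ is the operator norm, and inequalities refer to the positive semidefinite order. A matrix is *banded* if its bandwidth is bounded independently of $n$. For a function on $[0,1]$, $\|g\|$ is the supremum norm and $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $m$, $q$ and the constants in the assumptions, and $a\asymp b$ if $a\lesssim b\lesssim a$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on the regression function and the error distribution.

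## 2. Penalized splines

We observe $y_i=f(x_i)+e_i$, $1\le i\le n$, at fixed points $x_i\in[0,1]$. Throughout, $f\in\mathcal C^p[0,1]$ and $1\le q\le p\le m$ are fixed integers.

Let $h=1/(K_0+1)$ and $t_j=jh$. The knots $t_1,\dots,t_{K_0}$ divide $[0,1]$ into *cells*, which are closed on the left; the last cell also contains $1$. The splines of order $m$ with these knots form a space of dimension $K=K_0+m$, so that $1\le Kh\le m$. Let $N(x)=(N_1(x),\dots,N_K(x))^T$ be the B-spline basis and put $s_\theta=N^T(\cdot)\theta$. The boundary knots may be repeated at $0$ and $1$, or may be the points $t_j$ outside $(0,1)$. The latter choice gives the *uniform basis* $N_k(x)=B(x/h-k+m)$, where $B$ is the B-spline with knots $0,1,\dots,m$.

We use the following standard facts [3].

- The $N_k$ are nonnegative and sum to one, and $N_k$ vanishes outside $[t_{k-m},t_k]$.
- On each cell, the $m$ B-splines that are not identically zero form a basis of the polynomials of degree less than $m$. Each such polynomial has a unique expansion on $\mathbb R$ in the integer shifts of $B$.
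- Let $(\Delta\theta)_k=\theta_{k+1}-\theta_k$, so that $\Delta^r\theta\in\mathbb R^{K-r}$. In the uniform basis,
$$
s_\theta^{(r)}=h^{-r}\sum_{k=1}^{K-r}(\Delta^r\theta)_k\,N_k^{[m-r]},\qquad r<m, \tag{2.1}
$$
where $N_k^{[m-r]}$ is the uniform basis of order $m-r$.

### 2.1. A unified estimator

Given a symmetric positive semidefinite matrix $P$ and $\lambda\ge0$, let $\hat f=s_{\hat\theta}$, where $\hat\theta$ minimizes
$$
\frac1n\sum_{i=1}^n\{y_i-s_\theta(x_i)\}^2+\lambda\,\theta^TP\theta .
$$
The normal equations are
$$
H\hat\theta=\frac1n\sum_i N(x_i)y_i,\qquad H=G+\lambda P,\qquad G=\frac1n\sum_iN(x_i)N^T(x_i). \tag{2.2}
$$
As in [16], we set $h_e=\max\{h,\lambda^{1/(2q)}\}$.

### 2.2. $O$-splines, $P$-splines and $T$-splines

We write all three estimators in the uniform basis. This is part of the definition of $P$-splines, and the other two are unaffected by the choice of basis. The scaling of $\lambda$ agrees with [16, Remarks 5.5–5.7].

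- **$O$-splines** ($q<m$) have penalty $\lambda_O\int_0^1(s_\theta^{(q)})^2$. Take $\lambda=\lambda_O$ and $\theta^TP\theta=\int_0^1(s_\theta^{(q)})^2$.
- **$P$-splines** ($q\le m$) have penalty $\lambda_P\|\Delta^q\theta\|_2^2$. Take $\lambda=h^{2q-1}\lambda_P$ and $\theta^TP\theta=h^{1-2q}\|\Delta^q\theta\|_2^2$.
- **$T$-splines** ($q=m$) have penalty $\lambda_T\sum_jb_j^2$, where $b_j$ is the coefficient of $(x-t_j)_+^{m-1}$ in the truncated power expansion of $s_\theta$. Take $\lambda=h\lambda_T$ and $\theta^TP\theta=h^{-1}\sum_jb_j^2$.

## 3. Spline approximation

**Assumption 1.** *$K\to\infty$ and $0\le\lambda\le1$. There are constants $c_1,c_2>0$ such that, when every cell is cut into $2m$ equal intervals, each interval contains between $c_1nh$ and $c_2nh$ design points.*

**Remark 3.1.** The design condition in [16] is $\|Q_n-Q\|=o(h)$, where $Q_n$ is the empirical distribution function of the design and $Q$ has a positive, continuously differentiable density. It implies ours for large $n$, because the masses that $Q_n$ and $Q$ give to an interval differ by at most $2\|Q_n-Q\|$.

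**Lemma 3.1.** *For every fixed order and either choice of boundary knots,*
$$
\|s_\theta\|\asymp\|\theta\|_{\max},\qquad \|s_\theta\|_{L_2}^2\asymp h\|\theta\|_2^2 .
$$
*Under Assumption 1 we also have $\|s_\theta\|_n^2\asymp h\|\theta\|_2^2$, that is, $G\asymp hI$.*

**Lemma 3.2.** *There is a spline $s_f$ such that, as $h\to0$,*
$$
\varepsilon:=\|f-s_f\|=O(h^m)+o(h^p),
$$
*and whose coefficient vector $\beta$ in the uniform basis satisfies $\|\Delta^q\beta\|_{\max}=O(h^q)$.*

From now on, $\beta$ is the coefficient vector of $s_f$ in whichever basis is in use. Note that $\varepsilon=O(h^q)$.

**Remark 3.2.** The spline $s_f$ is a classical quasi-interpolant; see [12]. We construct it in Section 7.1.

## 4. Properties of the penalty

The main theorem needs two conditions on $P$.

**Assumption 2.** *$\|P\|_2\lesssim h^{1-2q}$ and $\operatorname{tr}\{(I+\lambda h^{-1}P)^{-1}\}\lesssim h_e^{-1}$.*

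**Assumption 3.** *$\beta^TP\beta=O(1)$.*

We verify them with the following discrete Sobolev inequality. Let $D=(\Delta^q)^T\Delta^q$.

**Lemma 4.1.** *Let $K\ge4q$, $0\le\eta\le K^{2q}$ and $L=\max\{1,\eta^{1/(2q)}\}$. For all $\theta\in\mathbb R^K$,*
$$
L\|\theta\|_{\max}^2\lesssim\|\theta\|_2^2+\eta\|\Delta^q\theta\|_2^2 . \tag{4.1}
$$
*Consequently, every diagonal entry of $(I+\eta D)^{-1}$ is $\lesssim L^{-1}$.*

**Remark 4.1.** Inequality (4.1) is a coefficient form of [10, Proposition 1] in which $m$ plays no role. Its proof uses the averaging of differences familiar from the theory of moduli of smoothness [4]. The diagonal bound is obtained in Appendix B of [16] by inverting $I+\eta D$ explicitly.

**Proposition 4.1.** *Each penalty matrix in Section 2.2 has the form*
$$
P=h^{1-2q}(\Delta^q)^TW\Delta^q,\qquad W\text{ banded},\quad W\asymp I. \tag{4.2}
$$
*Under Assumption 1, each satisfies Assumptions 2 and 3.*

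For a general penalty, [16] assumes eigenvalue bounds, together with a bounded penalty for a particular spline lying within $O(h^q)$ of $f$. The next result shows that our conditions are weaker.

**Proposition 4.2.** *Let Assumption 1 hold, and let $\mu_1\le\dots\le\mu_K$ be the eigenvalues of $h^{2q-1}P$.*

(a) *If $\mu_K\lesssim1$ and $\mu_k\gtrsim\{(k-q)/K\}^{2q}$ for $k>q$, then Assumption 2 holds.*

(b) *Let $\mu_K\lesssim1$ and $\|f-s_\gamma\|=O(h^q)$. If $\gamma^TP\gamma=O(1)$, then Assumption 3 holds. If $P$ is banded and $\|P\gamma\|_{\max}=O(h^{1-q})$, then $\|P\beta\|_{\max}=O(h^{1-q})$.*

## 5. $L_2$ convergence rate

**Assumption 4.** *The errors are uncorrelated, with mean zero and variance $\sigma^2<\infty$.*

**Theorem 5.1** ($L_2$ convergence). *Under Assumptions 1–4, for $f\in\mathcal C^p[0,1]$ with $q\le p\le m$,*
$$
\mathbb E\|\hat f-f\|_{L_2}^2=O(K^{-2m})+o(K^{-2p})+O\{\min(\lambda^2K^{2q},\lambda)\}+O\Big(\frac1{nh_e}\Big).
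$$
*The same bound holds for $\mathbb E\|\hat f-f\|_n^2$. For $O$-splines, $P$-splines and $T$-splines, Assumptions 1 and 4 suffice.*

**Remark 5.1.** By Remark 3.1 and Proposition 4.2, Assumptions 1–6 of [16] imply Assumptions 1–4 for large $n$. Thus Theorem 5.1 contains Theorem 5.1 and Remarks 5.4–5.7 of [16]. It does not need $P$ to be banded, the errors to have more than two moments, or $K$ to grow polynomially.

**Remark 5.2.** Under the assumptions of the theorem, substitution gives the two scenarios of [2, 16]. Both rates are minimax [15].

(a) *(Few knots.)* If $f\in\mathcal C^m$, $K\asymp n^{1/(2m+1)}$ and $\lambda=O(n^{-(m+q)/(2m+1)})$, the risk is $O(n^{-2m/(2m+1)})$.

(b) *(Many knots.)* If $f\in\mathcal C^q$, $\lambda\asymp n^{-2q/(2q+1)}$ and $K\gtrsim\lambda^{-1/(2q)}$, the risk is $O(n^{-2q/(2q+1)})$.

**Remark 5.3.** Suppose that the $x_i$ are sampled independently of each other and of the errors, from a density bounded away from zero and infinity, and that $K\log n=o(n)$. By Chernoff's bound and the Borel–Cantelli lemma, the design condition in Assumption 1 almost surely holds for all large $n$. The theorem then applies to the risk conditional on the design.

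## 6. $L_\infty$ convergence rate

This section is not needed for the main theorem. It uses two further conditions.

**Assumption 5.** *$P$ is banded, $\max_k(H^{-1})_{kk}\lesssim h_e^{-1}$, and $\|P\beta\|_{\max}=O(h^{1-q})$.*

**Assumption 6.** *The errors $e_1,e_2,\dots$ are i.i.d., and for some $\tau>2$ we have $\mathbb E|e_1|^\tau<\infty$ and $K=O\{(n/\log n)^{1-2/\tau}\}$.*

**Theorem 6.1** ($L_\infty$ convergence). *Under Assumptions 1–6, for $f\in\mathcal C^p[0,1]$ with $q\le p\le m$, almost surely*
$$
\|\hat f-f\|=O(K^{-m})+o(K^{-p})+O\Big[\min\big\{\lambda K^q(1+\lambda K^{2q}),\,(\lambda/h_e)^{1/2}\big\}\Big]+O\Big\{\Big(\frac{\log n}{nh_e}\Big)^{1/2}\Big\}.
$$
*For $O$-splines, $P$-splines and $T$-splines, Assumptions 1, 4 and 6 suffice.*

**Remark 6.1.** By Remark 3.1 and Proposition 4.2, Assumptions 1–9 of [16] imply Assumptions 1–6 for large $n$. Theorem 6.1 of [16] has the larger quantities $(1+\lambda K^{2q})^{3/2}$ and $(\lambda K)^{1/2}$ in place of $1+\lambda K^{2q}$ and $(\lambda/h_e)^{1/2}$, so it follows from ours. We do not claim that the shrinkage term is sharp. Minimax optimal uniform rates for the common penalties were later obtained in [17].

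## 7. Proofs

### 7.1. Proofs for Section 3

*Proof of Lemma 3.1.* Fix a cell $J$, and let $\theta_J$ consist of the $m$ coefficients active on it. When $J$ is rescaled to unit length, the active B-splines become one of finitely many bases of the polynomials of degree less than $m$. Norms on this space are equivalent, so
$$
\|\theta_J\|_2^2\asymp\sup_J s_\theta^2\asymp h^{-1}\int_Js_\theta^2 .
$$
Each coefficient is active on at least one and at most $m$ cells. Maximizing and summing over $J$ gives the first two claims.

Now cut $J$ into $2m$ equal intervals. In the first, third, …, $(2m-1)$th, choose a design point at which $|s_\theta|$ is smallest. These points $z_1,\dots,z_m$ are at least $h/(2m)$ apart. Lagrange interpolation and Assumption 1 give
$$
\sup_Js_\theta^2\lesssim\sum_{j=1}^ms_\theta(z_j)^2\lesssim\frac1{nh}\sum_{x_i\in J}s_\theta(x_i)^2\lesssim\sup_Js_\theta^2 .
$$
Summing over $J$ proves the last claim. ∎

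*Proof of Lemma 3.2.* For a polynomial $\pi$ of degree less than $m$, write $\pi=\sum_{l\in\mathbb Z}c_l(\pi)B(\cdot-l)$. Since $\pi$ is determined by its values at $0,\dots,m-1$, we have $c_0(\pi)=\sum_{j=0}^{m-1}a_j\pi(j)$ with constants $a_j$ depending only on $m$. By translation, $c_l(\pi)=\sum_ja_j\pi(l+j)$.

Extend $f$ to $\mathbb R$ by its Taylor polynomials of degree $p$ at $0$ and $1$. In the uniform basis, define
$$
\beta_k=\sum_{j=0}^{m-1}a_jf(t_{k-m+j}),\qquad s_f=\sum_k\beta_kN_k .
$$
The map $f\mapsto s_f$ is linear and, by the choice of the $a_j$, reproduces polynomials of degree less than $m$. Given $x$, let $\pi$ be the Taylor polynomial of $f$ at $x$ of degree $\min(p,m-1)$. Then
$$
|s_f(x)-f(x)|=|s_{f-\pi}(x)|\lesssim\sup_{|y-x|\le mh}|f(y)-\pi(y)| .
$$
Uniformly in $x$, this is $O(h^m)$ if $p=m$. It is $o(h^p)$ if $p<m$, because $f^{(p)}$ is uniformly continuous.

Finally, $(\Delta^q\beta)_k$ is a combination, with weights $a_j$, of $q$th differences of $f$ with step $h$. Each of these is $O(h^q)$. ∎

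### 7.2. Proofs for Section 4

*Proof of Lemma 4.1.* Inequality (4.1) is trivial for $\eta\le1$, so let $\eta=L^{2q}>1$. Put $\ell=\lceil L/(4q)\rceil$. Then $\ell\asymp L$ and $q\ell\le K/4+q\le K/2$. Fix $k$. Reversing the order of the coordinates if necessary, we may assume $k+q\ell\le K$.

Let $S=1+\Delta$ be the shift. The $q$th difference with step $j$ is
$$
(S^j-1)^q=(1+S+\dots+S^{j-1})^q\Delta^q .
$$
The first factor on the right has at most $qj$ nonzero coefficients, each at most $j^{q-1}$. Expand the left side by the binomial theorem and apply the Cauchy–Schwarz inequality to the right side. For $1\le j\le\ell$, this gives
$$
|\theta_k|\le\sum_{r=1}^q\binom qr|\theta_{k+rj}|+q^{1/2}j^{q-1/2}\|\Delta^q\theta\|_2 .
$$
For each $r$, the average of $|\theta_{k+rj}|$ over $j=1,\dots,\ell$ is at most $\ell^{-1/2}\|\theta\|_2$. Therefore
$$
\ell^{1/2}|\theta_k|\le2^q\|\theta\|_2+q^{1/2}\ell^{q}\|\Delta^q\theta\|_2 ,
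$$
which proves (4.1).

If $\theta$ is the $k$th column of $(I+\eta D)^{-1}$, the right side of (4.1) equals $\theta_k$. Hence $\theta_k\lesssim L^{-1}$. ∎

*Proof of Proposition 4.1.* For $P$-splines, $W=I$. For $O$-splines, (2.1) gives (4.2) with $W$ equal to $h^{-1}$ times the $L_2$ Gram matrix of the $N_k^{[m-q]}$. This matrix is banded, and $W\asymp I$ by Lemma 3.1. For $T$-splines, the jump of $s_\theta^{(m-1)}$ at $t_j$ is $(m-1)!\,b_j$. By (2.1) it is also $h^{1-m}(\Delta^m\theta)_j$, so $W=\{(m-1)!\}^{-2}I$.

Thus $P\asymp h^{1-2q}D$ in all three cases. Since $\|\Delta^q\|_2\le2^q$, we have $\|P\|_2\lesssim h^{1-2q}$. Apply Lemma 4.1 with $\eta=\lambda h^{-2q}\le K^{2q}$, for which $L=h_e/h$. Inversion reverses the matrix order, so
$$
\max_k\{(I+\lambda h^{-1}P)^{-1}\}_{kk}\lesssim h/h_e . \tag{7.1}
$$
Summing the $K$ diagonal entries gives Assumption 2. By Lemma 3.2, $\beta^TP\beta\lesssim h^{1-2q}K\|\Delta^q\beta\|_{\max}^2=O(1)$. ∎

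*Proof of Proposition 4.2.* (a) The bound on $\|P\|_2$ is immediate. The trace is at most $K$. If $\lambda>0$, then for some constant $c>0$ it is also at most
$$
q+\int_0^\infty\frac{dx}{1+c\lambda x^{2q}}\lesssim\lambda^{-1/(2q)} .
$$

(b) Lemmas 3.1 and 3.2 give $\|\beta-\gamma\|_{\max}=O(h^q)$. Hence $(\beta-\gamma)^TP(\beta-\gamma)=O(h^{1-2q}Kh^{2q})=O(1)$. If $P$ is banded, then also $\|P(\beta-\gamma)\|_{\max}=O(h^{1-q})$. Both claims follow from the triangle inequality. ∎

### 7.3. Proof for Section 5

*Proof of Theorem 5.1.* Let $u=\mathbb E\hat\theta-\beta$. By Lemma 3.1, the risk in either norm is at most a constant times
$$
\varepsilon^2+h\|u\|_2^2+h\operatorname{tr}\operatorname{cov}(\hat\theta). \tag{7.2}
$$

*Bias.* Put $\|u\|_H^2=u^THu=\|s_u\|_n^2+\lambda u^TPu$. Lemma 3.1 and Assumption 2 give
$$
h\|u\|_2^2\lesssim\|u\|_H^2,\qquad \lambda^2u^TPu\lesssim\min(\lambda^2h^{-2q},\lambda)\,\|u\|_H^2 .
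$$
Taking expectations in (2.2), we obtain
$$
Hu=\alpha-\lambda P\beta,\qquad \alpha=\frac1n\sum_iN(x_i)\{f(x_i)-s_f(x_i)\}. \tag{7.3}
$$
Multiplying by $u^T$ and applying the Cauchy–Schwarz inequality to each term yields
$$
\|u\|_H^2\le\varepsilon\|s_u\|_n+(\beta^TP\beta)^{1/2}(\lambda^2u^TPu)^{1/2}.
$$
By Assumption 3 and the preceding bounds,
$$
\|u\|_H=O\{\varepsilon+\min(\lambda h^{-q},\lambda^{1/2})\}. \tag{7.4}
$$

*Variance.* Since $G\le H$,
$$
\operatorname{cov}(\hat\theta)=\frac{\sigma^2}nH^{-1}GH^{-1}\le\frac{\sigma^2}nH^{-1}.
$$
Lemma 3.1 gives $H\gtrsim h(I+\lambda h^{-1}P)$. By Assumption 2, $h\operatorname{tr}\operatorname{cov}(\hat\theta)\lesssim\sigma^2/(nh_e)$.

Inserting these bounds and Lemma 3.2 into (7.2) proves the rate. The statement about the three estimators follows from Proposition 4.1. ∎

### 7.4. Proof for Section 6

*Proof of Theorem 6.1.* For the three estimators, Assumptions 2 and 3 hold by Proposition 4.1, and Assumption 5 follows from (4.2), (7.1) and Lemmas 3.1 and 3.2. It therefore suffices to treat general $P$. With $u$ as above,
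$$
\|\hat f-f\|\le\varepsilon+\|u\|_{\max}+\|\hat\theta-\mathbb E\hat\theta\|_{\max}.
$$
Fix $k$ and let $g$ be the $k$th column of $H^{-1}$. Then $\|g\|_H^2=g_k\lesssim h_e^{-1}$. All bounds below are uniform in $k$.

*Bias.* Put $\eta=\lambda h^{-2q}$. The matrix $H$ is banded and $hI\lesssim H\lesssim h(1+\eta)I$, so $\|g\|_2\lesssim h^{-1}$.

We bound $\|g\|_1$ with a commutator, a standard device for inverses of nearly diagonal matrices; compare [8]. Let $X$ be the diagonal matrix with $X_{ll}=l-k$. Since $XHg=0$,
$$
Xg=H^{-1}(HX-XH)g .
$$
The matrix $HX-XH$ is banded with entries $(l'-l)H_{ll'}$, so its norm is $\lesssim h(1+\eta)$. Because $\sum_{j\ge1}j^{-2}<\infty$, the Cauchy–Schwarz inequality gives
$$
\|g\|_1\lesssim\|g\|_2+\|Xg\|_2\lesssim(1+\eta)/h .
$$

Each $N_l$ is nonzero at $\lesssim nh$ design points, so $\|\alpha\|_{\max}\lesssim h\varepsilon$. Now (7.3), Assumption 5 and (7.4) give two bounds:
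$$
|u_k|\le\|g\|_1\|\alpha-\lambda P\beta\|_{\max}=O\{(1+\eta)(\varepsilon+\lambda h^{-q})\},
$$
$$
|u_k|=|g^THu|\le\|g\|_H\|u\|_H=O\{h_e^{-1/2}(\varepsilon+\lambda^{1/2})\}.
$$
If $\eta\le1$, the first bound suffices, because $\lambda h^{-q}\le\lambda^{1/2}\le(\lambda/h_e)^{1/2}$. If $\eta>1$, then $\varepsilon=O(h^q)$ and $h^q\le\lambda^{1/2}\le\lambda h^{-q}$, so $\varepsilon$ can be dropped from both. In either case $\varepsilon+\|u\|_{\max}$ is bounded by the first three terms of the theorem.

*Random part.* We truncate as in [16], but need to control only $K$ coefficients. We have $\hat\theta_k-\mathbb E\hat\theta_k=\sum_iw_ie_i$ with $w_i=g^TN(x_i)/n$. No entry of the positive definite matrix $H^{-1}$ exceeds its largest diagonal entry in absolute value. Hence
$$
\max_i|w_i|\lesssim\frac1{nh_e},\qquad\sum_iw_i^2=\frac{g^TGg}n\lesssim\frac1{nh_e}.
$$
Let $T=(nh_e/\log n)^{1/2}$. Assumption 6 gives $T^\tau\gtrsim n/\log n$, and so $h_e^{-1}\lesssim T^{\tau-2}$. Write $e_i=e_i'+e_i''$, where $e_i'$ and $e_i''$ are the centred versions of $e_i1_{\{|e_i|\le T\}}$ and $e_i1_{\{|e_i|>T\}}$.

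Since $|e_i''|\le T^{1-\tau}(|e_i|^\tau+\mathbb E|e_1|^\tau)$, the strong law of large numbers gives
$$
\max_k\Big|\sum_iw_ie_i''\Big|=O(T^{1-\tau}/h_e)=O(1/T)\quad\text{almost surely}.
$$
The variables $w_ie_i'$ are independent and centred. They are bounded by $O\{1/(T\log n)\}$ and have total variance $O\{1/(T^2\log n)\}$. By Bernstein's inequality, there is a constant $c>0$ such that, for all $a\ge1$,
$$
\mathbb P\Big(\Big|\sum_iw_ie_i'\Big|>a/T\Big)\le2n^{-ca}.
$$
Since $K=O(n)$, these probabilities are summable over $k$ and $n$ when $a$ is large. The Borel–Cantelli lemma then gives $\|\hat\theta-\mathbb E\hat\theta\|_{\max}=O(1/T)$ almost surely. ∎
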